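# LEVERAGE AND THE RATES OF DECONVOLUTION IN STOCHASTIC VOLATILITY MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a function $m$ with $k\ge2$ bounded derivatives in the stationary model $h_t=\exp(X_t/2)\xi_t$, $X_{t+1}=m(X_t)+\beta\xi_t+\zeta_{t+1}$. Only the returns $h_t$ are observed; the leverage coefficient $\beta$ and the law of $\xi$ are known. Let $\zeta$ be Gaussian or logistic. For $\beta=0$, the pointwise minimax quadratic risk is of order $(\ln n)^{-2k}$, whether $\xi$ is Gaussian, double exponential or Student. For any fixed $\beta\ne0$, we show that it depends on the tails of $\xi$. Student shocks with $\nu$ degrees of freedom give the polynomial order $n^{-2k/(2k+\nu+1)}$, although the measurement error is super smooth. Gaussian ($p=2$) and double exponential ($p=1$) shocks give $(\ln n)^{-2k(1/p+1/q)}$, where $q=2$ for Gaussian and $q=1$ for logistic $\zeta$. The estimators are explicit, and the lower bounds allow the use of the whole trajectory.

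*Key Words and Phrases:* Stochastic volatility, Leverage effect, Heavy tails, Deconvolution, Random coefficient regression, Minimax rate.

*AMS Classifications:* Primary 62G08; Secondary 62G20, 62M05.

## 1. Introduction

Taking logarithms of squared returns turns a stochastic volatility model into an autoregression with errors in variables. Comte (2004) used this to carry the estimator of Fan and Truong (1993) over to the function $m$ driving the log-volatility. The rate is then read off the characteristic function of $\ln\xi^2$, where $\xi$ is the return shock. It is logarithmic for Gaussian and double exponential shocks.

Related estimators are due to Franke, Härdle and Kreiss (2003), and adaptive ones to Lacour (2008) and Comte, Lacour and Rozenholc (2010). Van Es, Spreij and van Zanten (2005) treat the volatility density. For super smooth errors and targets of finite smoothness, the rates in these works remain logarithmic.

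Motivated by the fat tails of financial data, Comte also considers shocks with Pareto tails and obtains polynomial rates. This gain comes from a corner in the densities she uses. A Student law has the same tails, yet gives a super smooth error. Can fat tails themselves make the volatility dynamics easier to estimate?

We show that they can, once returns are allowed to affect future volatility. This is the leverage effect, which we model by a linear term $\beta\xi_t$, as in Harvey and Shephard (1996). After a shock of size $R$, the next return measures $\xi_t$ up to an error of order one. It therefore measures the error $\ln\xi_t^2$ up to $1/R$. The difficulty is that this second measurement is confounded with $m(X_t)$, the quantity to be estimated.

We determine the resulting minimax rates for Gaussian or logistic volatility noise. With Student shocks, any nonzero leverage replaces the logarithmic rate by a polynomial one. With Gaussian or double exponential shocks it raises the power of the logarithm, except when both noises are Gaussian. To our knowledge these gains have not been noticed before.

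The closest mechanism we know is in random coefficient regression; see Beran and Hall (1992) and Hoderlein, Klemelä and Mammen (2010). Holzmann and Meister (2020) showed that the tails of an independent regressor determine the minimax rate for the joint density of the coefficients. Tail-dependent rates are also familiar from identification at infinity (Khan and Tamer, 2010). Our model can be written as a random coefficient regression, but the regressor depends on the slope, the target is the conditional mean of the intercept, and the rates have a different form.

Section 2 sets out the model, the estimators and the assumptions. Section 3 states the results, and Section 4 contains the proofs.

## 2. The Framework

### 2.1. The model

We observe $h_1,\dots,h_{n+1}$, where
$$h_t=e^{X_t/2}\xi_t,\qquad X_{t+1}=m(X_t)+\eta_{t+1},\qquad \eta_{t+1}=\beta\xi_t+\zeta_{t+1}.\tag{1}$$
Up to a rescaling of $X$, the case $\beta=0$ is the model of Comte (2004).

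**A1** The sequences $(\xi_t)$ and $(\zeta_t)$ are i.i.d. and independent of each other. The density $f_\xi$ is known, even and bounded. The variable $\zeta$ is centered and has moments of all orders. The process $X$ is stationary, and $(\xi_s,\zeta_{s+1})_{s\ge t}$ is independent of $\mathcal F_t=\sigma(X_s,\xi_{s-1}:s\le t)$.

Put $\omega=\mathbb E\ln\xi^2$, $\varepsilon_t=\ln\xi_t^2-\omega$ and $Y_t=\ln h_t^2-\omega=X_t+\varepsilon_t$. Then
$$Y_{t+1}=m(X_t)+U_{t+1}+\beta e^{-X_t/2}h_t,\qquad U_{t+1}=\zeta_{t+1}+\varepsilon_{t+1},\tag{2}$$
and $U_{t+1}$ is centered and independent of $(X_t,h_t)$. This is a regression on $h_t$ with a random intercept and a random slope.

We estimate $m(x)$ for $x$ in a compact interval $I$. Unless stated otherwise, $\beta$ is known. We write $f^\star(u)=\int e^{iuz}f(z)dz$, and $\overline T=n^{-1}\sum_{t=1}^nT(h_t,Y_{t+1})$ for a function $T(h,y)$.

### 2.2. The estimators

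Both constructions require $\beta\ne0$.

*Light tails.* For $w>0$ and $u\ne0$, let
$$G(u,w)=\mathbb E\big[|\xi|^{2iu}e^{iw\beta\xi}\,\mathbb I\{u\beta\xi<0\}\big].$$
On the half-line selected by the indicator, the phase is stationary at $|\xi|=2|u|/(|\beta|w)$. The size of $G$ is thus related to the tail of $f_\xi$, and we divide by $G(u,w)$ instead of $f^\star_\varepsilon(u)$.

Let $K^\star$ be smooth, real, even, supported in $[-1,1]$ and equal to 1 near 0. For a bandwidth $b$, put
$$\Phi_w(h,y)=\frac{e^{iwy}}{2\pi f_\varepsilon^\star(w)}\int e^{iu(\ln h^2-x)}\frac{K^\star(bu)}{G(u,w)}\,\mathbb I\{u\beta h<0\}\,du.$$
The argument of the sample mean $\overline\Phi_w$ estimates $wm(x)$ modulo $2\pi$, and a second frequency removes the ambiguity. With $\delta=1/(1+B+|x|)$, where $B$ is as in A2 below, define
$$\tilde m=\delta^{-1}\operatorname{Arg}\big(\overline\Phi_{w+\delta}/\overline\Phi_w\big),\qquad \hat m_n^{(1)}(x)=\tilde m+w^{-1}\operatorname{Arg}\big(e^{-iw\tilde m}\,\overline\Phi_w\big).\tag{3}$$

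*Heavy tails, of index $\nu$.* Set $V_t=e^{-X_t/2}$ and $S_t=1/(\beta h_t)$. By (2),
$$S_tY_{t+1}=V_t+S_t\,(m(X_t)+U_{t+1}).\tag{4}$$
We recover $m$ by differentiating the law of the left-hand side with respect to $S_t$ at zero. To avoid losing in the rate, each scale in $V$ needs its own bandwidth in $S$.

Let $v=e^{-x/2}$ and $b_0=\min(1,v/2)$. For $0\le j\le J$ put
$$b_j=2^{-j}b_0,\qquad b=b_J,\qquad d_j=\sqrt{b\,b_j}.$$
Let $L$ be a smooth kernel supported in $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,k-1$. Set
$$\varphi_j(r)=\int_{-\infty}^{(r-v)/b_j}L,\qquad \varphi_{-1}=0,\qquad D_j=\varphi_j-\varphi_{j-1}.$$
Let $M=2k+2$. Choose bounded functions $\psi_0,\psi_1$ supported in $[1,2]$, with $\int s^l\psi_i(s)ds=\mathbb I\{l=i\}$ for $0\le l\le M$. Writing $s=1/(\beta h)$, define for $i=0,1$
$$T_i(h,y)=|s|^{1-\nu}\sum_{j=0}^J d_j^{-1-i}\,\psi_i(s/d_j)\,D_j^{(1-i)}(sy).\tag{5}$$
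The estimator $\hat m^{(2)}_n(x)$ is $\overline T_1/\overline T_0$, truncated to $[-B-|x|,B+|x|]$. It uses the law of $\xi$ only through $\nu$ and $\omega$, and does not use the law of $\zeta$.

In both estimators, undefined ratios and arguments are set to zero.

### 2.3. Stability and regularity assumptions

Fix an integer $k\ge2$, $a\in(0,1)$ and $B>0$.

**A2** The function $m$ belongs to
$$\mathcal M=\{m\in C^k(\mathbb R):\ |m(z)|\le a|z|+B,\ \ \|m^{(j)}\|_\infty\le B\text{ for }1\le j\le k\}.$$
The density $f_\eta$ is positive, with bounded continuous derivatives of orders $0,\dots,k$.

The condition on $f_\eta$ holds if $\zeta$ is Gaussian or logistic. It holds for every $\zeta$ if $\beta\neq0$ and $\xi$ is Gaussian or Student.

The letters $c,C$ denote positive constants. They may depend on $a,B,k,\beta,I$, the kernels and the noise laws, but not on $n$, $m$ or $x\in I$.

### 2.4. Assumptions on the shocks

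**A3$(p,q)$** Either $\xi$ is standard Gaussian and $p=2$, or $f_\xi(u)=2^{-1/2}e^{-\sqrt2|u|}$ and $p=1$. Moreover, $\zeta$ is symmetric and $f_\zeta^\star(w)\ge ce^{-C|w|^q}$ for all $w$, where $1\le q\le2$.

Gaussian $\zeta$ corresponds to $q=2$, and logistic $\zeta$ to $q=1$.

**A4$(\nu)$** For some $\nu>0$, the function $g(s)=|s|^{-\nu-1}f_\xi(1/s)$ extends to a $C^\infty$ function near $0$, with $g(0)>0$.

Under A1 and A4, $g$ is even and bounded on $\mathbb R$. Assumption A4 covers the Student law with $\nu$ degrees of freedom, and also the family considered by Comte,
$$f_\xi(u)\propto\min\{1,(u_0/|u|)^{\nu+1}\}.\tag{6}$$
For (6), $|f^\star_\varepsilon(u)|=\nu/|(1+2iu)(\nu-2iu)|$, so the error is ordinary smooth of order 2 for every $\nu$. For Gaussian, double exponential and Student shocks, $|f_\varepsilon^\star(u)|$ is proportional to
$$|\Gamma(\tfrac12+iu)|,\qquad|\Gamma(1+2iu)|,\qquad|\Gamma(\tfrac12+iu)\Gamma(\tfrac\nu2-iu)|$$
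respectively. These three errors are super smooth of order 1, and satisfy $|f_\varepsilon^\star(u)|\ge ce^{-C|u|}$.

The next bound takes the place of these formulas under leverage.

**Proposition 2.1.** *Let $\beta\ne0$ and let $\xi$ be as in A3. There are $c,C$ such that*
$$|G(u,w)|\ge cw^{-1}\exp(-C|u/w|^p)$$
*for $w\ge C$ and $u\ne0$, provided $|u|\le cw^2$ when $p=2$.*

## 3. Results for the quadratic risk

### 3.1. Gaussian or double exponential shocks

**Theorem 3.1.** *Assume A1, A2, A3$(p,q)$ and $\beta\ne0$. Take $w=\gamma(\ln n)^{1/q}$ and $b=\gamma^{-3}(\ln n)^{-1/p-1/q}$, where $\gamma>0$ is a sufficiently small constant. Then*
$$\sup_{m\in\mathcal M}\sup_{x\in I}\mathbb E\big(\hat m_n^{(1)}(x)-m(x)\big)^2=O\big((\ln n)^{-2k(1/p+1/q)}\big).$$

The resolution $1/b$ is the product of two terms. The first, $(\ln n)^{1/p}$, is the order of the largest shocks in the sample. The second, $(\ln n)^{1/q}$, is the order of the highest frequency that can be recovered through the noise $U$.

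### 3.2. Shocks with polynomial tails

**Theorem 3.2.** *Assume A1, A2, A4$(\nu)$ and $\beta\ne0$. Choose $J$ so that $b\asymp n^{-1/(2k+\nu+1)}$. Then*
$$\sup_{m\in\mathcal M}\sup_{x\in I}\mathbb E\big(\hat m_n^{(2)}(x)-m(x)\big)^2=O\big(n^{-2k/(2k+\nu+1)}\big).$$
*If $\nu>2$, the same rate is attained by an estimator that does not use $\beta$.*

This is the rate of an ordinary smooth error of order $\nu/2$, whatever the smoothness of the actual error. Both theorems also bound the risk integrated over $I$.

### 3.3. Optimality and the case without leverage

Let $\mathcal R_n(x)=\inf_{\hat m}\sup_{m\in\mathcal M}\mathbb E(\hat m-m(x))^2$. The infimum is over all functions of $h_1,\dots,h_{n+1}$, which may depend on $\beta$ and on both noise laws.

**Theorem 3.3.** *Assume A1, with $\zeta$ Gaussian or logistic of positive variance. For fixed $x$ and $\beta$, the risk $\mathcal R_n(x)$ has the following exact order.*

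| Law of $\xi$ | $\beta=0$ | $\beta\ne0$, Gaussian $\zeta$ | $\beta\ne0$, logistic $\zeta$ |
|---|---|---|---|
| Gaussian | $(\ln n)^{-2k}$ | $(\ln n)^{-2k}$ | $(\ln n)^{-3k}$ |
| Double exponential | $(\ln n)^{-2k}$ | $(\ln n)^{-3k}$ | $(\ln n)^{-4k}$ |
| Student, $\nu>0$ | $(\ln n)^{-2k}$ | $n^{-2k/(2k+\nu+1)}$ | $n^{-2k/(2k+\nu+1)}$ |
| Law (6), $\nu\le4$ | $n^{-2k/(2k+5)}$ | $n^{-2k/(2k+\nu+1)}$ | $n^{-2k/(2k+\nu+1)}$ |

The upper bounds for $\beta=0$ are those of Comte (2004), up to the weighting of the loss. Her infinite variance example is (6) with $\nu=1$ and $k=2$. There, leverage improves the risk from $n^{-4/9}$ to $n^{-2/3}$.

**Remark 3.1.** The gains rely on the leverage term being linear for large shocks, and they are not uniform as $\beta\to0$. We make no claim for other specifications of leverage. Under A4 with $\beta\neq0$, the returns have no finite moment of positive order, as happens for the exponential ARCH model of Nelson (1991) with Student shocks. The proofs use no such moment.

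## 4. Proofs

Throughout, $n$ is sufficiently large.

### 4.1. Proof of Proposition 2.1

Changing the sign of $u$ conjugates $G$, so let $u>0$. With $\rho=|\beta|w$ and $s=1+2iu$,
$$G=\int_0^\infty y^{s-1}e^{-i\rho y}f_\xi(y)dy.$$
We have $|\Gamma(s)|^2=2\pi u/\sinh(2\pi u)\ge e^{-2\pi u}$. For $z$ in the open first quadrant, $\arg z\ge\pi/2-\operatorname{Re}z/\operatorname{Im}z$. Hence
$$|\Gamma(s)z^{-s}|\ge|z|^{-1}\exp(-2u\operatorname{Re}z/\operatorname{Im}z).\tag{7}$$
If $p=1$, then $G=2^{-1/2}\Gamma(s)(\sqrt2+i\rho)^{-s}$, and (7) gives the result.

Let $p=2$. We may assume that $\kappa=\max\{1/\rho,(2u+1)/\rho^2\}$ is small. The equation $\theta(\theta+i\rho)=s+i$ then has a root
$$\theta=\rho^{-1}(2u+1-i)(1+O(\kappa)).$$
Put $z=\theta+i\rho$. Then $\operatorname{Re}z\ge1/(2\rho)$, $|\theta|\le2(2u+1)/\rho$, $\operatorname{Im}z\ge\rho/2$ and $|z|\le2\rho$.

For a standard Gaussian $Z$, we have $e^{-y^2/2}=e^{\theta^2/2-\theta y}\,\mathbb Ee^{iZ(y-\theta)}$. Fubini's theorem gives
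$$\sqrt{2\pi}\,G=e^{\theta^2/2}\,\Gamma(s)z^{-s}\,\mathbb E\,\Xi,\qquad \Xi=e^{-iZ\theta}z^s(z-iZ)^{-s}.$$
On $\{|Z|\le\rho/4\}$, the relation $\theta z=s+i$ yields
$$\Xi=\exp\{Z/z+O(|s|Z^2/\rho^2)\}=\exp\{O(\kappa(1+Z^2))\}.$$
On the complement, $|\Xi|\le4\rho^2e^{|Z\theta|+2\pi u}\le4\rho^2e^{C\kappa Z^2}$. Thus $|\mathbb E\,\Xi-1|\le1/2$ for small $\kappa$. The result follows from (7) and the bound on $|\theta|$. □

### 4.2. The basic inequalities

For a translate $f$ of $f_\eta$, let $\mathbb E_fT$ be the mean of $T(e^{X/2}\xi,\,m(X)+\beta\xi+U)$, where $X,\xi,U$ are independent and $X$ has density $f$. Put $f_t=f_\eta(\cdot-m(X_{t-1}))$ and $\bar f=n^{-1}\sum_{t=1}^nf_t$.

**Lemma 4.1.** *Assume A1, A2, and $\mathbb E|\eta|^\alpha<\infty$ for some $\alpha\in(0,1]$.*

(i) *$\mathbb E\big|\overline T-n^{-1}\sum_t\mathbb E_{f_t}T\big|^2\le5\,\mathbb E|T(h_1,Y_2)|^2/n$.*

(ii) *For some $c_0>0$, $\mathbb P(\inf_I\bar f<c_0)\le C/n$.*

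(iii) *Suppose that $|\mathbb E_fT_i-\kappa\, m(x)^if(x)|\le Cb^k$ for $i=0,1$ and all $f$, where $\kappa\ge c$. Then the truncated ratio $\overline T_1/\overline T_0$ has quadratic risk at most*
$$C\big\{b^{2k}+n^{-1}\big(1+\max_i\mathbb E\,T_i(h_1,Y_2)^2\big)\big\}.$$

*Proof.* (i) The variable $T(h_t,Y_{t+1})$ is $\mathcal F_{t+2}$-measurable, and its conditional mean given $\mathcal F_{t-1}$ is $\mathbb E_{f_t}T$. The centered terms are therefore orthogonal at lags of at least 3.

(ii) By A2 and stationarity, $|X_t|\le W_t:=\sum_{j\ge0}a^j(B+|\eta_{t-j}|)$. Take a compactly supported 1-Lipschitz function $\chi$, with values in $[0,1]$ and $\mathbb E\chi(W_0)\ge1/2$. Then $\inf_If_t\ge c\chi(W_{t-1})$. Since $W_t-a^tW_0$ is independent of $W_0$,
$$|\operatorname{Cov}(\chi(W_0),\chi(W_t))|\le2\,\mathbb E\min(1,a^tW_0)\le Ca^{\alpha t}.$$
Chebyshev's inequality concludes.

(iii) Write $\overline T_i=\kappa m(x)^i\bar f(x)+e_i$. Part (i) and the bias assumption bound $\mathbb Ee_i^2$ by the stated quantity. If $\bar f(x)\ge c_0$ and $|e_0|\le\kappa c_0/2$, the error is at most $C(|e_0|+|e_1|)$. The remaining event has probability at most $C/n+C\,\mathbb Ee_0^2$, and the error is bounded there. □

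The moment condition holds for all the shocks considered in this paper.

### 4.3. Proof of Theorem 3.1

By independence and Fourier inversion,
$$\mathbb E_f\Phi_w=f_\zeta^\star(w)\int K(u)\,e^{iwm(x+bu)}f(x+bu)\,du.\tag{8}$$
Let $m_*$ and $f_*$ be the Taylor polynomials of degree $k-1$ of $m$ and $f$ at $x$. Substituting them for $m$ and $f$ changes the integral by $O(wb^k)$.

For each fixed $N$, the function $F(u)=e^{iwm_*(x+bu)}f_*(x+bu)$ satisfies
$$|F^{(N)}(u)|\le C_N(wb)^N(1+|u|)^{k(N+1)}.$$
The kernel $K$ is a Schwartz function whose moments of positive order all vanish. Hence $\int KF=F(0)+O((wb)^N)$. As $wb\asymp(\ln n)^{-1/p}$, a large enough $N$ gives
$$\mathbb E_f\Phi_w/f^\star_\zeta(w)=e^{iwm(x)}f(x)+O(wb^k).\tag{9}$$

When $p=2$ we have $1/b\le\gamma w^2$, so Proposition 2.1 applies for small $\gamma$. For both values of $p$ it gives
$$\|\Phi_w\|_\infty/f^\star_\zeta(w)\le Cwb^{-1}\exp\{C(w+w^q+(wb)^{-p})\}\le n^{1/4},$$
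if $\gamma$ is small enough. The same estimates hold at $w+\delta$.

By (9) and Lemma 4.1(i)–(ii), outside an event of probability $O(n^{-1/2}b^{-2k})=o(b^{2k})$,
$$\overline\Phi_{w'}=f_\zeta^\star(w')\,\bar f(x)\,e^{iw'm(x)}\{1+O(wb^k)\},\qquad w'\in\{w,w+\delta\}.$$
The first two factors are positive, and $|\delta m(x)|<1$. Thus $\tilde m-m(x)=O(wb^k)$.

Since $k\ge2$, it follows that $w(\tilde m-m(x))=O((wb)^2)\to0$. The second argument in (3) therefore equals $w(m(x)-\tilde m)+O(wb^k)$, and $\hat m^{(1)}_n(x)-m(x)=O(b^k)$. On the exceptional event the estimator is bounded. □

### 4.4. Proof of Theorem 3.2

The first assertion follows from Lemma 4.1(iii) and the next lemma.

**Lemma 4.2.** *Let $\kappa=2g(0)|\beta|^\nu v^{-\nu-1}$. For $i=0,1$, uniformly in $f$ and $m$,*
$$\mathbb E_fT_i=\kappa\,m(x)^if(x)+O(b^k),\qquad \mathbb E_fT_i^2\le Cb^{-\nu-1}.$$

*Proof.* Put $V=e^{-X/2}$ and $A=m(X)+U$. Given $(X,U)$, the variable $S=V/(\beta\xi)$ has density $|\beta|^\nu|s|^{\nu-1}V^{-\nu}g(\beta s/V)$. By (4) and (5),
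$$\mathbb E_fT_i=\sum_j\int d_j^{-1-i}\psi_i(s/d_j)\,|\beta|^\nu\,\mathbb E\big[V^{-\nu}g(\beta s/V)D_j^{(1-i)}(V+sA)\big]ds.\tag{10}$$
Only $b\le s\le2\sqrt b$ contributes. The moment conditions on $\psi_i$ give, for smooth $F$,
$$\int d^{-1-i}\psi_i(s/d)F(s)ds=F^{(i)}(0)+O\Big(d^{M+1-i}\sup_{[0,2d]}|F^{(M+1)}|\Big).\tag{11}$$

*Localization.* Let $\chi$ be smooth, with values in $[0,1]$, equal to 1 on $[v/4,2v]$ and supported in $[v/8,3v]$. We first treat the part of (10) carrying the factor $1-\chi(V)$.

Each $D_j$ is constant on either side of $[v/2,3v/2]$. So in this part $D_j^{(1-i)}(V+sA)=D_j^{(1-i)}(V)$, unless $|sA|\ge v/4$. Since $g$ and $f_\xi$ are bounded,
$$V^{-\nu}g(\beta s/V)\le C\min(V^{-\nu},s^{-\nu-1}V)\le Cs^{-\nu-1}e^{-c|X|}.$$
Also $|A|\le B+|X|+|U|$, and $U$ has all moments. Markov's inequality gives, for every $N$,
$$\mathbb E\big[V^{-\nu}g(\beta s/V)\,\mathbb I\{|sA|\ge v/4\}\big]\le C_Ns^N.\tag{12}$$
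We may therefore replace $V+sA$ by $V$ in this part, at a total cost $O(b^k)$.

After this replacement only the term $j=0$, $i=1$ remains. It involves
$$\mathbb E[(1-\chi(V))\mathbb I\{V>v\}V^{-\nu}g(\beta s/V)],$$
an even function of $s$ with bounded derivatives near zero. By (11) it contributes $O(d_0^M)=O(b^k)$.

*Bias.* Put $\mathsf m(z)=m(-2\ln z)$ and $\Omega(z)=2|\beta|^\nu\chi(z)z^{-\nu-1}f(-2\ln z)$. Both are bounded in $C^k[v/8,3v]$. The part of (10) carrying $\chi(V)$ involves
$$F_{j,i}(s)=\mathbb E\int\Omega(z)\,g(\beta s/z)\,D_j^{(1-i)}\big(z+s\mathsf m(z)+sU\big)dz.$$
As $g'(0)=0$ and $\mathbb EU=0$, we have $F_{j,i}^{(i)}(0)=g(0)\int\Omega\,\mathsf m^iD_j'$. The sum over $j$ telescopes:
$$\sum_jF^{(i)}_{j,i}(0)=\frac{g(0)}b\int\Omega(z)\mathsf m(z)^iL\Big(\frac{z-v}b\Big)dz=\kappa\,m(x)^if(x)+O(b^k).$$
We claim that
$$|F_{j,i}^{(M+1)}(s)|\le Cb_j^{\,k-(M+1-i)},\qquad0\le s\le2d_j.\tag{13}$$
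Given (13), the remainders in (11) add up to at most
$$C\sum_jb_j^k(d_j/b_j)^M=Cb^k\sum_jb/b_j\le Cb^k,$$
which proves the bias bound.

For $j=0$, (13) is immediate, since $b_0$ is bounded below. For $j\ge1$, $D_j$ is a fixed smooth compactly supported function, centered at $v$ and rescaled by $b_j$. Let $\tau(z)=z+s\mathsf m(z)$, so that $\tau'\ge1/2$ on the support of $\Omega$. The derivative in (13) is a finite sum of terms
$$\mathbb E\int\Omega_l(z)\,D_j^{(l)}(\tau(z)+sU)\,dz,\qquad l\le M+2-i,$$
where $\Omega_l$ is supported in $[v/8,3v]$ and $\|\Omega_l\|_{C^k}\le C(1+|U|)^{M+1}$. Each term is $O(b_j^{1-l})$, which suffices when $l<k$.

For $l\ge k$, change variables to $y=\tau(z)$ and write
$$\frac{\Omega_l}{\tau'}\circ\tau^{-1}=\Omega_l\circ\tau^{-1}-s\,\frac{\Omega_l\,\mathsf m'}{\tau'}\circ\tau^{-1}.$$
The two compositions on the right have norms at most $C(1+|U|)^{M+1}$ in $C^k$ and $C^{k-1}$ respectively. Integrate by parts $k$ times in the first and $k-1$ times in the second. This gives the bound
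$$Cb_j^{1-l}(b_j^k+sb_j^{k-1})\le Cb_j^{k+1-l},$$
because $s\le2d_j\le2b_j$. This proves (13).

*Variance.* The same change of variables, together with (12), gives for $d_j\le s\le2d_j$
$$\mathbb E\big[V^{-\nu}g(\beta s/V)\,D_j^{(1-i)}(V+sA)^2\big]\le Cb_j^{2i-1}.$$
The $j$th term of (5) thus has second moment at most
$$Cd_j^{-\nu-2i}b_j^{2i-1}\le Cd_j^{-\nu-2}b_j=Cb^{-\nu-1}(b/b_j)^{\nu/2}.$$
Since $\nu>0$, Minkowski's inequality completes the proof. □

*Unknown $\beta$.* Let $\nu>2$ and $n'=\lfloor n/2\rfloor$, and put
$$\hat\beta=\frac1{n'\,\mathbb E|\xi|}\sum_{t=1}^{n'}\operatorname{sgn}(h_t)Y_{t+1}.$$
For $T(h,y)=\operatorname{sgn}(h)y$, we have $\mathbb E_fT=\beta\,\mathbb E|\xi|$ for every $f$. Also $\mathbb EY_1^2\le C$, since $|X_1|\le W_1$. Lemma 4.1(i) gives $\mathbb E(\hat\beta-\beta)^2\le C/n$. In particular $\hat\beta/\beta\in[1/2,2]$, except with probability $O(1/n)$.

Compute $\hat m_n^{(2)}$ from the indices $t\ge n'+3$, with $\hat\beta$ in place of $\beta$. For these indices $\hat\beta$ is $\mathcal F_{t-1}$-measurable. The identities (4) and $S=V/(\beta\xi)$ remain true with $V$ replaced by $(\beta/\hat\beta)V$. This amounts to translating $X$ by $\Delta=2\ln(\hat\beta/\beta)$.

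Apply Lemmas 4.2 and 4.1(i) conditionally on $\mathcal F_{n'+2}$, with $B$ enlarged, and apply Lemma 4.1(ii) on a larger interval. The argument of Lemma 4.1(iii) shows that the ratio estimates $m(x-\Delta)$ at the stated rate. Finally $|m(x-\Delta)-m(x)|\le C|\hat\beta-\beta|$, which adds $O(1/n)$ to the risk. □

### 4.5. Proof of Theorem 3.3

#### 4.5.1. Upper bounds

For $\beta\ne0$, apply Theorems 3.1 and 3.2. For $\beta=0$, use Comte's statistics
$$T_i(h,y)=\frac{y^i}{2\pi}\int e^{\mathrm iu(\ln h^2-\omega-x)}\frac{K^\star(bu)}{f^\star_\varepsilon(u)}du,\qquad i=0,1.$$
They satisfy $\mathbb E_fT_i=m(x)^if(x)+O(b^k)$. Here $\varepsilon_1$ is independent of $(X_1,Y_2)$ and has a bounded density, and $\mathbb EY_2^2\le C$. Plancherel's formula then gives
$$\mathbb ET_i(h_1,Y_2)^2\le C\int_{|u|\le1/b}|f_\varepsilon^\star(u)|^{-2}du.$$
Apply Lemma 4.1(iii), with $b=n^{-1/(2k+5)}$ for (6), and with $b=C/\ln n$ and $C$ large for the other laws.

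#### 4.5.2. Reduction of the lower bounds

By Le Cam's two-point inequality, $\mathcal R_n(x)\ge(m(x)-\check m(x))^2/16$ whenever $m,\check m\in\mathcal M$ give observation laws at $L^1$ distance at most 1. Our alternatives will satisfy $\|m\|_\infty\le\epsilon=c_1b^k$, where $b\to0$ and $c_1$ is a small constant.

Any two transition densities of $X$ are then within $2\epsilon\|f_\zeta'\|_1\le1$ in $L^1$. Each step of the chain thus contracts total variation by a factor $1/2$. We may therefore start the chain from $X_{1-n}=\zeta_{1-n}$, which changes the observation law by $O(2^{-n})$.

Let $\mathcal G_t=\sigma(X_s,h_s:s<t)$. Put $\mu_t=m(X_{t-1})+\beta h_{t-1}e^{-X_{t-1}/2}$, with $\mu_{1-n}=0$. Given $\mathcal G_t$, the pair $(h_t,X_{t+1})$ has density
$$\Pi_m(h,y)=\int Q(z,h,y-m(z))\,dz,\tag{14}$$
where, with $\mu=\mu_t$,
$$Q(z,h,y)=f_\zeta(z-\mu)\,e^{-z/2}f_\xi(he^{-z/2})\,f_\zeta(y-\beta he^{-z/2}).$$
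All the bounds below are uniform in $\mu$.

#### 4.5.3. Logarithmic lower bounds

Put $\sigma=1$ if $\beta=0$, and $\sigma=1/p+1/q\ge1$ otherwise.

**Lemma 4.3.** *In the logarithmic cases of Theorem 3.3, $\|\partial_z^rQ\|_{L^1(\mathbb R^3)}\le(C_1r^\sigma)^r$ for some $C_1$ and all $r\ge1$.*

*Proof.* Fix $(z,h,y)$ and let $u=he^{-z/2}$. Apply Cauchy's inequality to $\tau\mapsto Q(z+\tau,h,y)$ on the disc of radius
$$\varrho(u)=c\min\{1,\ r^{1-1/q}/|\beta u|\}.$$
For small $c$ the factors of $Q$ are holomorphic on this disc. In the double exponential case we use the extension $\exp(-\sqrt2|u|e^{-\tau/2})$.

The first factor is dominated by an integrable function of $z-\mu$. The middle factor is dominated by $Ce^{-z/2}f_\xi(u/2)$. In the last factor the argument moves by at most $cr^{1-1/q}$, and
$$\int\sup_{\tau'\in\mathbb C,\ |\tau'|\le cr^{1-1/q}}|f_\zeta(y+\tau')|\,dy\le C^r.$$
For Gaussian $\zeta$ this follows from the explicit density, the displacement being at most $c\sqrt r$. For logistic $\zeta$ the displacement is at most $c$, and the density is holomorphic and exponentially decreasing in a strip.

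Integrating in $y$, $h$ and $z$ gives
$$\|\partial_z^rQ\|_1\le C^rr!\int f_\xi(u/2)\varrho(u)^{-r}du.$$
If $\beta=0$, this is at most $C^rr^r$. Otherwise it is at most $C^r(r^r+r^{r/q}\,\mathbb E|\xi|^r)$, and $\mathbb E|\xi|^r\le C^rr^{r/p}$. □

Let $m_s(z)=\epsilon\cos(2\pi((z-x)/b+s))$, which belongs to $\mathcal M$ for small $c_1$. Since $m_s(z)=m_0(z+bs)$,
$$\Pi_{m_s}(h,y)=\int Q(z-bs,h,y-m_0(z))\,dz.$$
For any real $\varphi$ with $|\varphi|\le1$, the function $F(s)=\iint\varphi\,\Pi_{m_s}$ is therefore smooth and 1-periodic, with $|F^{(r)}|\le(C_1br^\sigma)^r$. Every derivative of a periodic function vanishes somewhere, so $\|F'\|_\infty\le\dots\le\|F^{(r)}\|_\infty$.

Taking $r=\lceil2\ln n\rceil$ and $b=1/(eC_1r^\sigma)$, we obtain
$$\|\Pi_{m_0}-\Pi_{m_{1/2}}\|_1\le n^{-2}.$$
Now replace $m_0$ by $m_{1/2}$ in the $2n+1$ transitions, one at a time. A replacement at time $t$ changes only the conditional law (14) of $(h_t,X_{t+1})$; the later variables are generated from $X_{t+1}$ in the same way. The two observation laws are thus within $O(1/n)$ in $L^1$.

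As $m_0(x)-m_{1/2}(x)=2\epsilon$, we conclude that $\mathcal R_n(x)\ge c(\ln n)^{-2k\sigma}$.

#### 4.5.4. Polynomial lower bounds

We move several bumps while keeping the first power sums of their positions fixed, a classical moment-matching device.

Fix an integer $N\ge\max(2,\nu)$ and let $P(y)=\prod_{l=1}^N(y-3(l-1))$. For $\vartheta$ in a small fixed interval $[0,\vartheta_0]$, the roots $\alpha_l(\vartheta)$ of $P=\vartheta$ are real and within $1/2$ of $3(l-1)$. They satisfy $\dot\alpha_l=1/P'(\alpha_l)$, where a dot denotes $\partial_\vartheta$.

Let $\phi\ge0$ be smooth and supported in $[-1,1]$, with unique maximum $\phi(0)=1$. Set
$$m_\vartheta(z)=\epsilon\sum_{l=1}^N\phi\Big(\frac{z-x}b-\alpha_l(\vartheta)\Big).$$
Then $m_\vartheta\in\mathcal M$ for small $c_1$, and $|m_0(x)-m_{\vartheta_0}(x)|\ge c\epsilon$. Write $\Pi=\Pi_{m_\vartheta}$. Put $\lambda=\nu+1$ if $\beta\ne0$, and $\lambda=5$ if $\beta=0$.

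**Lemma 4.4.** *In the polynomial cases of Theorem 3.3, $\iint\dot\Pi^2/\Pi\le C\epsilon^2b^\lambda$.*

*Proof.* First consider $|\beta h|>1/b$, a region which is empty if $\beta=0$. Apply the Cauchy–Schwarz inequality to
$$\dot\Pi=-\int\dot m_\vartheta(z)\,\partial_yQ(z,h,y-m_\vartheta(z))\,dz.$$
Since $f_\zeta$ is bounded and has finite Fisher information, this region contributes at most
$$C\int\dot m_\vartheta(z)^2\,\mathbb P\big(|\beta\xi|>e^{-z/2}/b\big)dz\le C\epsilon^2b^{\nu+1}.$$

Now let $|\beta h|\le1/b$. The bumps do not overlap, so $\Pi=\int Q\,dz+\sum_lH(\alpha_l)$, where
$$H(\alpha)=b\int_{-1}^1\big[Q(x+b(\alpha+u),h,y-\epsilon\phi(u))-Q(x+b(\alpha+u),h,y)\big]du.$$
Thus $\dot\Pi=\sum_lH'(\alpha_l)/P'(\alpha_l)$. This is the divided difference of $H'$ at $\alpha_1,\dots,\alpha_N$. Consequently
$$|\dot\Pi|\le C\sup_{[-1,3N]}|H^{(r)}|\tag{15}$$
for $r=1$, and also for $r=N$ when $H$ is $N$ times differentiable.

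Put $R=1+|\beta h|$ and $Q_0=Q(x,h,y)$. Let $\Lambda$ be a large constant for logistic $\zeta$, and let $\Lambda=\exp\{C(1+|\mu|+|y-\beta hv|)\}$ for Gaussian $\zeta$. In both cases
$$\int\Lambda^3Q_0\,dy\le Cf_\xi(hv).\tag{16}$$
The function $z\mapsto e^{-z/2}f_\xi(he^{-z/2})$ has a Lipschitz logarithm, uniformly in $h$. Its derivatives of order at most $N$ are bounded by a constant times the function, except at the corner of (6). Hence, for $|z-x|\le C/R$, $|y'-y|\le1$ and $r\le N$,
$$Q(z,h,y')\ge Q_0/\Lambda,\qquad|\partial_z^r\partial_yQ(z,h,y')|\le\Lambda R^rQ_0,\tag{17}$$
the second bound holding away from that corner.

The first bound gives $\Pi\ge cQ_0/(\Lambda R)$. Since $bR\le2$, the second bound and (15) give
$$\dot\Pi^2/\Pi\le C\epsilon^2b^{2r+2}R^{2r+1}\Lambda^3Q_0.\tag{18}$$

For Student shocks, take $r=N$. By (16), the integral of (18) is at most
$$C\epsilon^2b^{2N+2}\int_{|\beta h|\le1/b}(1+|\beta h|)^{2N+1}f_\xi(hv)\,dh\le C\epsilon^2b^\lambda.$$
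For (6) the same calculation applies, including when $\beta=0$, except where $\big||h|v-u_0\big|\le Cb$. This set has length $O(b)$, and $R\le C$ on it. There $\partial_yQ$ is still Lipschitz in $z$, so (18) holds with $r=1$. The set therefore contributes $C\epsilon^2b^5$, which suffices because $\lambda\le5$ in these cases. □

It remains to pass from one transition to the trajectory. The score of the complete data, made of all the $X_t$ and $h_t$, is $\sum_t\ell_t$, where
$$\ell_t=-\dot m_\vartheta(X_t)\,(f'_\zeta/f_\zeta)(\zeta_{t+1}).$$
Let $\bar\ell_t$ be the conditional mean of $\ell_t$ given all the complete data except $X_t$. The factors of the complete likelihood that involve $X_t$ form the integrand of (14). Hence $\bar\ell_t=(\dot\Pi/\Pi)(h_t,X_{t+1})$, with $\mu$ held fixed at $\mu_t$.

It follows that $\mathbb E(\bar\ell_t\mid\mathcal G_t)=0$ and that $\bar\ell_t$ is $\mathcal G_{t+2}$-measurable. These variables are thus orthogonal at lags of at least 2. For any function $\varphi$ of the returns with $|\varphi|\le1$, Lemma 4.4 gives
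$$|\partial_\vartheta\mathbb E_\vartheta\varphi|=\Big|\mathbb E_\vartheta\Big[\varphi\sum_t\bar\ell_t\Big]\Big|\le C(n\epsilon^2b^\lambda)^{1/2}.$$
Take $b=n^{-1/(2k+\lambda)}$ and $c_1$ small, and integrate over $[0,\vartheta_0]$. The two observation laws are then within $1/2$ in $L^1$. By Section 4.5.2,
$$\mathcal R_n(x)\ge cn^{-2k/(2k+\lambda)}.\qquad\square$$

## References

[1] Beran, R. and Hall, P. (1992) Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.* 20, 1970–1984.

[2] Comte, F. (2004) Kernel deconvolution of stochastic volatility models. *J. Time Ser. Anal.* 25, 563–582.

[3] Comte, F., Lacour, C. and Rozenholc, Y. (2010) Adaptive estimation of the dynamics of a discrete time stochastic volatility model. *J. Econometrics* 154, 59–73.

[4] Fan, J. and Truong, Y.K. (1993) Nonparametric regression with errors in variables. *Ann. Statist.* 21, 1900–1925.

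[5] Franke, J., Härdle, W. and Kreiss, J.-P. (2003) Nonparametric estimation in a stochastic volatility model. In *Recent Advances and Trends in Nonparametric Statistics*, Elsevier.

[6] Harvey, A.C. and Shephard, N. (1996) Estimation of an asymmetric stochastic volatility model for asset returns. *J. Bus. Econom. Statist.* 14, 429–434.

[7] Hoderlein, S., Klemelä, J. and Mammen, E. (2010) Analyzing the random coefficient model nonparametrically. *Econometric Theory* 26, 804–837.

[8] Holzmann, H. and Meister, A. (2020) Rate-optimal nonparametric estimation for random coefficient regression models. *Bernoulli* 26, 2790–2814. arXiv:1902.05261.

[9] Khan, S. and Tamer, E. (2010) Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

[10] Lacour, C. (2008) Adaptive estimation of the transition density of a particular hidden Markov chain. *J. Multivariate Anal.* 99, 787–814.

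[11] Nelson, D.B. (1991) Conditional heteroskedasticity in asset returns: a new approach. *Econometrica* 59, 347–370.

[12] van Es, B., Spreij, P. and van Zanten, H. (2005) Nonparametric volatility density estimation for discrete time models. *J. Nonparametr. Stat.* 17, 237–251.
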